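\documentclass[]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand\parts{\texttt{Parts}}
\newcommand\var{\texttt{Var}}
\newcommand\A{\mathcal A}
\newcommand\B{\mathcal B}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{defin}[theo]{Definition}

\newenvironment{proof}{\par\noindent\emph{Proof:}\par\noindent}{\hfill$\Box$\par\medskip}

\begin{document}
\title{The Laws of Transitions\\\large{Lower Bounds for the Axiomatization of Transition Logic}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for the problem of axiomatizing Galliani's Transition Logic, the game logic associated with Dependence Logic. The iteration-free identities of ordinary game algebra follow from finitely many equations. In contrast, no finite set of schematic axioms and rules, sound in every transition model, derives all valid inclusions between terms built with tensor and intersection. If classical disjunction and choice are left out of the language, even infinitely many such rules do not suffice as long as they have boundedly many variables. It follows, without any complexity-theoretic assumption, that the linear inferences of propositional logic have no finite basis.

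We then show that the identities of tensor, concatenation and iteration form a $\Pi^0_1$-complete set. Once iteration is added, therefore, there is no recursively enumerable axiomatization at all.
\end{abstract}

\section{Introduction}
\subsection{Transition Logic}
Transition Logic \cite{galliani} is a propositional dynamic logic whose programs act on \emph{sets} of states. Galliani showed that it and Dependence Logic \cite{vaananen} can be represented in each other, much as van Benthem had done for Dynamic Game Logic and First-Order Logic \cite{vanbenthem}. In this work we ask how much of the theory of Dynamic Game Logic survives in the new setting. We begin by recalling the definitions.

\begin{defin}[Transition Models]
Let $S$ be a nonempty set. A \emph{trump} over $S$ is a nonempty family of subsets of $S$ which is closed under subsets. A \emph{transition system} over $S$ is a relation $\theta \subseteq \parts(S) \times \parts(S)$ such that
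\begin{itemize}
\item if $(X,Y) \in \theta$, $X' \subseteq X$ and $Y \subseteq Y'$, then $(X',Y') \in \theta$;
\item $(X,\emptyset) \in \theta$ if and only if $X = \emptyset$.
\end{itemize}
A \emph{transition model} consists of a nonempty set $S$, a transition system $\|t\|$ for each atomic transition $t$, and a trump $\|p\|$ for each atomic proposition $p$.
\end{defin}

\begin{defin}[Transition Logic - Syntax]
Terms $\tau$ and formulas $\phi$ are generated from infinitely many atomic symbols of each kind by
\begin{eqnarray*}
\tau &::=& t ~|~ \phi? ~|~ \tau \otimes \tau ~|~ \tau \cap \tau ~|~ \tau;\tau ~|~ \tau \cup \tau ~|~ \tau^*\\
\phi &::=& \top ~|~ p ~|~ \phi \vee \phi ~|~ \phi \wedge \phi ~|~ \langle \tau\rangle \phi.
\end{eqnarray*}
\end{defin}
Choice $\cup$ and iteration $*$ are not part of Transition Logic proper, but are suggested in \cite{galliani} as possible additions.

\begin{defin}[Transition Logic - Semantics]
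Terms denote transition systems and formulas denote trumps. We say that $\tau$ \emph{allows} $X \rightarrow Y$ if $(X,Y) \in \|\tau\|$. The connectives $\cap$ and $\wedge$ denote intersection, $\cup$ and $\vee$ denote union, and $\|\top\| = \parts(S)$. The remaining clauses are:
\begin{description}
\item[TL-test: ] $\phi?$ allows $X \rightarrow Y$ iff $X \in \|\phi\|$ and $X \subseteq Y$;
\item[TL-$\otimes$: ] $\tau_1 \otimes \tau_2$ allows $X \rightarrow Y$ iff $X = X_1 \cup X_2$, where each $\tau_i$ allows $X_i \rightarrow Y$;
\item[TL-concat: ] $\tau_1;\tau_2$ allows $X \rightarrow Y$ iff, for some $Z$, $\tau_1$ allows $X \rightarrow Z$ and $\tau_2$ allows $Z \rightarrow Y$;
\item[TL-$*$: ] $\tau^*$ allows $X \rightarrow Y$ iff there are $m \geq 0$ and $Z_0, \ldots, Z_m$ such that $Z_0 = X$, $Z_m \subseteq Y$, and $\tau$ allows $Z_i \rightarrow Z_{i+1}$ for all $i<m$;\footnote{The clause in \cite{galliani} has $Z_m = Y$. The difference matters only for $m=0$, where inclusion is needed for $\|\tau^*\|$ to be a transition system.}
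\item[TL-$\diamond$: ] $X \in \|\langle \tau \rangle \phi\|$ iff $\tau$ allows $X \rightarrow Y$ for some $Y \in \|\phi\|$.
\end{description}
\end{defin}

Since the language has no negation, its laws take the form of inclusions.

\begin{defin}[Inclusions, Rules and Calculi]
An \emph{inclusion} $\xi \leq \eta$, between two terms or two formulas, \emph{holds} in a model if $\|\xi\| \subseteq \|\eta\|$. It is \emph{valid} if it holds in all models. An \emph{identity} is a pair of opposite inclusions.

A \emph{rule} has finitely many inclusions (possibly none) as premises and one as conclusion. Its \emph{variables} are the atomic symbols occurring in it. It is \emph{sound} if the conclusion holds in every model in which the premises hold. A \emph{calculus} is a set of sound rules, and a \emph{derivation} is a finite tree of substitution instances of these rules.
\end{defin}
Reflexivity, transitivity and the monotonicity of the connectives are finitely many sound rules, with at most four variables each. Hence every finite axiomatization by valid equations or quasi-equations gives a finite calculus.

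\subsection{Game Algebra and the Algebra of Transitions}
For games of perfect information there are two well-known positive results. Goranko \cite{goranko} and Venema \cite{venema} proved that the identities of choice, dual and concatenation follow from finitely many equations. Moreover, Dynamic Game Logic is decidable even with iteration \cite{parikh,paulyparikh}.

At the end of \cite{galliani}, Galliani asks whether the algebras of team transitions can be axiomatized, taking Mann's work on IF Logic \cite{mann} as a model. We will see that neither of the two results above carries over.

\begin{theo}\label{theo:main}
There are valid inclusions $\lambda_n \leq \rho_n$, for $n \geq 3$, between terms built from atomic transitions by $\otimes$ and $\cap$, with the following properties.
\begin{enumerate}
\item No finite calculus derives all of them, even if it may use the whole language.
\item In the language without $\vee$ and $\cup$, no calculus whose rules have a bounded number of variables derives all of them.
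\end{enumerate}
The same is true of the inclusions $\langle \lambda_n \rangle \top \leq \langle \rho_n \rangle \top$.
\end{theo}

\begin{theo}\label{theo:star}
Validity of inclusions is decidable without iteration and $\Pi^0_1$-complete with it. The set of valid identities between terms built from atomic transitions by $\otimes$, concatenation and iteration is already $\Pi^0_1$-complete.
\end{theo}

Theorem \ref{theo:main} is our main result. It says more than that there is no finite equational basis, since it also excludes the usual remedy of adding quasi-equations. Its equational part persists when the quantifiers of Dynamic Dependence Logic are added (Corollary \ref{coro:ddl}). It does not concern systems with labels or side conditions, nor rules which merely preserve validity.

\subsection{Tensor Disjunction and Linear Inferences}
Several negative results are known for logics of arbitrary properties of teams. Medvedev's logic is not finitely axiomatizable \cite{mss}, and was recently shown to be undecidable \cite{almeida,pawlowski}. Tensor disjunction together with the Boolean connectives is undecidable as well \cite{knudstorp}. These results use implication or negation, and Transition Logic has neither. On the positive side, the complete systems of \cite{yang} rely on atoms being flat, so that they are not closed under substitution, while that of \cite{engstrom} uses labels for teams.

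The work closest to Theorem \ref{theo:main} comes from proof theory. A \emph{linear inference} is a tautology $f \rightarrow g$ in which $f$ and $g$ are built from variables by conjunction and disjunction, and neither repeats a variable. Tautologies of this kind are central to Blass's game semantics \cite{blass} and to Japaridze's cirquent calculus \cite{japaridze}. Das and Stra{\ss}burger \cite{dasstr} proved that no polynomial-time decidable set of linear inferences generates all the others by rewriting, unless $\mathrm{NP} = \mathrm{coNP}$. Unconditional independence results are known for particular sets of rules; see \cite{dasrice}. Corollary \ref{coro:linear} gives an unconditional result for every finite set, which to our knowledge is new.

Our proof borrows several ideas. The inclusions are a variant of Tseitin's parity principles \cite{tseitin} on a complete bipartite graph. The blocks of Subsection \ref{subsect:matrices} adapt the rectangles of Karchmer and Wigderson \cite{kw}. The scripts of Subsection \ref{subsect:scripts} are a simple form of the representation games of algebraic logic \cite{hh}, and the threads of Subsection \ref{subsect:threads} follow occurrences through a proof as in Buss's logical flow graphs \cite{buss}. Theorem \ref{theo:star} adapts the classical undecidability argument for two-tape automata \cite{fischer}.

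\section{Calculi for Transition Logic}
The term $\lambda_n$ will be organized by the rows of an $n \times n$ matrix, and $\rho_n$ by its columns. We will show that a derivation cannot pass gradually from one arrangement to the other: some single inference has to assemble all $n$ columns.

\subsection{From Transitions to Trumps}
First we simplify the language.

\begin{defin}[Trump Terms]
\emph{Trump terms} are built from variables and $\top$ by $\wedge$, $\vee$ and $\otimes$. Variables denote trumps, $\top$, $\wedge$ and $\vee$ are interpreted as before, and
\[
\|\phi \otimes \psi\| = \{X \cup Y : X \in \|\phi\|,\ Y \in \|\psi\|\}.
\]
Inclusions, sound rules and derivations are defined for trump terms as above.
\end{defin}

\begin{defin}[$\xi^\flat$]
For a term or formula $\xi$, we obtain the trump term $\xi^\flat$ by treating all atomic symbols as variables, reading $\cap$ and concatenation as $\wedge$, reading $\cup$ as $\vee$, and putting
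\[
(\phi?)^\flat = \phi^\flat, \qquad (\tau^*)^\flat = \top, \qquad (\langle \tau \rangle \phi)^\flat = \tau^\flat \wedge \phi^\flat.
\]
The other connectives are unchanged.
\end{defin}

\begin{propo}\label{propo:flat}
The map $\flat$ sends sound rules to sound rules and derivations to derivations. It does not increase the number of variables, and it produces $\vee$ only from $\vee$ and $\cup$.
\end{propo}
\begin{proof}
Given trumps for all variables, interpret each atomic transition as the test for its trump. By induction, every formula $\phi$ then denotes $\|\phi^\flat\|$ and every term $\tau$ denotes the test for $\|\tau^\flat\|$; the cases of concatenation and of the diamond use closure under subsets. One test is included in another exactly when the same is true of their trumps, so soundness is preserved. Derivations are preserved because $\flat$ commutes with substitution.
\end{proof}

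Whenever we evaluate a trump term on truth values, we read $\otimes$ as disjunction.

\begin{propo}\label{propo:linear}
Let $f$ and $g$ be built from variables by $\wedge$ and $\otimes$. If no variable is repeated in $f$ and $f \rightarrow g$ is a tautology, then $f \leq g$ is valid. It is also valid as an inclusion between transition terms, with $\cap$ in place of $\wedge$.
\end{propo}
\begin{proof}
Let $X \in \|f\|$. As no variable is repeated in $f$, we can choose one set $X_x \in \|x\|$ for each variable $x$ so that $X \subseteq f(\vec X)$, where $f(\vec X)$ is computed with intersections and unions. The tautology gives $f(\vec X) \subseteq g(\vec X)$, and $g(\vec X) \in \|g\|$ by induction on $g$. Hence $X \in \|g\|$.

For the last claim, fix $Y$ and apply this to the trumps $\{X : (X,Y) \in \|t\|\}$.
\end{proof}

\subsection{A Principle about Matrices}\label{subsect:matrices}
Fix $n \geq 3$. Vectors will have length $n$, matrices will have size $n \times n$, and all entries will be integers modulo $n^2+2$. We write $A_i$ for row $i$ of $A$, $B^j$ for column $j$ of $B$, $\mathbf u_l$ for the unit vectors, and $U_{ij}$ for the matrix units. Fix entries $r_1, \ldots, r_n$ and $c_1, \ldots, c_n$ such that
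\[
\sum_j c_j - \sum_i r_i = -1.
\]
Let $R_i$ be the set of vectors with sum $r_i$, and $C_j$ the set of vectors with sum $c_j$. Let $\A$ be the set of matrices $A$ with $A_i \in R_i$ for all $i$, and $\B$ the set of matrices $B$ with $B^j \in C_j$ for all $j$.

\begin{defin}[Conflicts]
A \emph{conflict} at the cell $(i,j)$ is a tuple $(i,a,j,b)$ with $a \in R_i$, $b \in C_j$ and $b_i - a_j \notin \{0,1\}$. It is a conflict \emph{of} the pair $(A,B) \in \A \times \B$ if $a = A_i$ and $b = B^j$.

We write $K$ for the set of all conflicts. Its \emph{row} $K_i$ consists of those with first coordinate $i$, and its \emph{column} $K^j$ of those with third coordinate $j$.
\end{defin}
Every row of $K$ meets every column. Also, \emph{every pair in $\A \times \B$ has a conflict}: the entries of $B-A$ add up to $-1 = n^2+1$, so they cannot all be $0$ or $1$.

\begin{defin}[$\lambda_n$ and $\rho_n$]
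Using a variable $x_{i,a}$ for each $i$ and each $a \in R_i$, and with any bracketing, let
\[
\lambda_n = \bigwedge_{i=1}^n\ \bigotimes_{a \in R_i} x_{i,a}, \qquad
\rho_n = \bigotimes_{j=1}^n\ \bigwedge_{b \in C_j}\ \bigotimes_{(i,a)\,:\,(i,a,j,b) \in K} x_{i,a}.
\]
We use the same names for the transition terms obtained by writing $\cap$ for $\wedge$.
\end{defin}
The occurrences of variables in $\rho_n$ correspond bijectively to the conflicts.

\begin{propo}\label{propo:valid}
The inclusion $\lambda_n \leq \rho_n$ is valid.
\end{propo}
\begin{proof}
A truth assignment satisfying $\lambda_n$ gives an $A \in \A$ such that every $x_{i,A_i}$ is true. If it also falsifies $\rho_n$, it gives a $B \in \B$ such that $x_{i,a}$ is false for every conflict $(i,a,j,B^j)$. Then $(A,B)$ has no conflict, which is impossible. Now apply Proposition \ref{propo:linear}.
\end{proof}

\begin{defin}[Critical Pairs]
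A pair $(A,B) \in \A \times \B$ is \emph{critical for} $v$ if $v$ is its only conflict. We write $\A^c$ and $\B^c$ for the sets of first and second components of critical pairs.
\end{defin}

We will use the following \emph{completion property}. Suppose that we prescribe row sums and column sums with the same total, together with fewer than $n$ whole rows and fewer than $n$ whole columns, which have the right sums and agree where they cross. Then some matrix meets all the prescriptions. Indeed, we may set aside one unprescribed row and one unprescribed column, fill the other free cells arbitrarily, and compute the remaining entries from the sums.

\begin{lemma}\label{lem:critical}
\mbox{}
\begin{enumerate}
\item For each conflict $v = (i,a,j,b)$ there is a unique $h \in \{0, \ldots, n^2-1\}$, its \emph{weight}, with $b_i - a_j = -1-h$. For any set $P$ of $h$ cells other than $(i,j)$, there is a critical pair $(A,B)$ for $v$ such that $B-A$ equals $1$ on $P$.
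\item If $B \in \B^c$ and $1 \leq l \leq n$, then some pair $(A',B)$ is critical for a member of $K^l$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item The residues $-1, \ldots, -n^2$ are exactly those other than $0$ and $1$. Let $D$ be $-1-h$ at $(i,j)$, $1$ on $P$, and $0$ elsewhere. Its entries add up to $-1$. By the completion property, there is an $A \in \A$ with $A_i = a$ and $A^j = b - D^j$ whose column sums are $c_l - \sum_m D_{ml}$. Take $B = A+D$.
\item Let $(A,B)$ be critical, with its conflict in row $i$. Replace $A_i$ by the member of $R_i$ which agrees with $B_i$ outside position $l$. The new pair has no conflict outside $(i,l)$, and so it has one there.
\end{enumerate}
\end{proof}

\begin{defin}[Block]
A \emph{block} is a triple $(M,\alpha,\beta)$, with $M \subseteq K$, $\alpha \subseteq \A$ and $\beta \subseteq \B$, satisfying the following conditions:
\begin{description}
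\item[Exactness: ] If $(A,B)$ is critical for $v$, then $v \in M$ if and only if $A \in \alpha$ and $B \in \beta$;
\item[Locality: ] Whether $B \in \beta$ depends only on those $B^j$ for which $K^j$ meets $M$.
\end{description}
\end{defin}
The next two lemmas contain all the combinatorics that we need.

\begin{lemma}\label{lem:lines}
Let $(M,\alpha,\beta)$ be a block.
\begin{enumerate}
\item If $\alpha \supseteq \A^c$, then $M$ is a union of rows.
\item If $\beta \supseteq \B^c$, then $M$ is a union of columns.
\item If $M$ includes a column, then $\beta \supseteq \B^c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call two conflicts \emph{linked} if they have critical pairs with the same second component. If $\alpha \supseteq \A^c$, then by exactness two linked conflicts are both in $M$ or both outside it. So for the first claim it suffices to show that links connect each row $K_i$. We do this in three stages.
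\begin{itemize}
\item Let $(i,a,j,b)$ have weight $h>0$, and let $l \neq j$. By Lemma \ref{lem:critical} it has a critical pair $(A,B)$ with $(B-A)_{il} = 1$. Then $(A+U_{il}-U_{ij}, B)$ is critical as well. Hence
\begin{equation}\label{eq:link}
(i,a,j,b) \mbox{ is linked to } (i,\, a+\mathbf u_l-\mathbf u_j,\, j,\, b),
\end{equation}
which has weight $h-1$. Thus every conflict is connected to one of weight $0$ in the same row.

\item Define the \emph{profile} of a conflict $(i,a,j,b)$ of weight $0$ to be $y = a - \mathbf u_j$. It has sum $r_i - 1$, and $b_i = y_j$. Conversely, every vector with sum $r_i-1$ occurs as a profile at every cell of row $i$.

Let $(i,a,j,b)$ and $(i,a',j',b')$ have the same profile $y$, with $j \neq j'$. As $n \geq 3$, the completion property gives a $B \in \B$ with $B_i = y$, $B^j = b$, $B^{j'} = b'$, and $B_m \in R_m$ for all $m \neq i$. The pairs $(B+U_{ij},B)$ and $(B+U_{ij'},B)$ show that the two conflicts are linked. Hence all conflicts in $K_i$ with the same profile are connected.

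\item Let $y$ be a profile, let $l \neq l'$, and choose $j \notin \{l,l'\}$ and $b \in C_j$ with $b_i = y_j$. The conflict $(i,\, y-\mathbf u_l+2\mathbf u_j,\, j,\, b)$ has weight $1$. By (\ref{eq:link}), it is linked to a conflict with profile $y$ and to one with profile $y - \mathbf u_l + \mathbf u_{l'}$. The vectors $\mathbf u_{l'} - \mathbf u_l$ generate all vectors of sum $0$, so $K_i$ is connected.
\end{itemize}

This argument used only exactness. The map $(A,B) \mapsto (-B^{\mathrm T}, -A^{\mathrm T})$ transposes $B-A$, and leads to the same setting with row sums $-c_j$ and column sums $-r_i$. So the second claim follows from the first.

For the third, let $K^l \subseteq M$ and $B \in \B^c$. By Lemma \ref{lem:critical}, some $(A',B)$ is critical for a member of $K^l$, and exactness gives $B \in \beta$.
\end{proof}

\begin{lemma}\label{lem:single}
Let $N = \bigcup_{j \in J} K^j$, where $2 \leq |J| < n$. Let $(M,\alpha,\beta)$ be a block with $M \subseteq N$, and suppose that $A \in \alpha$ whenever $(A,B)$ is critical for a member of $N$. Then $M = \emptyset$ or $M = N$.
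\end{lemma}
\begin{proof}
If $(A,B)$ is critical for $v \in N$, then $v \in M$ if and only if $B \in \beta$. Since every conflict has a critical pair, it suffices to show that $\beta$ is $\emptyset$ or $\B$. By locality only the columns in $J$ matter. So it is enough to prove that $B \in \beta \Leftrightarrow B' \in \beta$ whenever $B' = B + U_{ml} - U_{m'l}$ with $l \in J$.

Choose $j \in J \setminus \{l\}$, $i \notin \{m,m'\}$ and $l_0 \notin J$. Alter column $l_0$ in each of $B$ and $B'$ so that row $i$ gets the sum $r_i-1$ and every other row $p$ gets the sum $r_p$. As $\sum_p r_p - 1 = \sum_p c_p$, both matrices remain in $\B$. By locality, their membership in $\beta$ is unchanged.

The altered matrices agree on row $i$ and on column $j$. Hence $(B+U_{ij},B)$ and $(B'+U_{ij},B')$ are critical for the same $v \in K^j \subseteq N$. Therefore $B \in \beta \Leftrightarrow v \in M \Leftrightarrow B' \in \beta$.
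\end{proof}

\subsection{Rules and Scripts}\label{subsect:scripts}
A sound rule may be sound for complicated reasons. We now show that these reasons can be broken into a bounded number of elementary steps.

\begin{defin}[Script]
Let $R$ be a rule for trump terms, with conclusion $\xi \leq \eta$. A \emph{script} for $R$ is a sequence of steps which make new \emph{registers} out of existing ones, called their \emph{sources}. Each register is labelled by a trump term and may be used any number of times. At the start there is only the \emph{input}, labelled by $\xi$.

We also regard registers as propositional variables, and attach a \emph{constraint} to each step. The steps are the following, where $\circ$ is $\wedge$ or $\otimes$:
\begin{description}
\item[Elimination: ] From $d$ labelled $\phi_1 \circ \phi_2$, make $e_1, e_2$ labelled $\phi_1, \phi_2$, with constraint $d \rightarrow e_1 \circ e_2$;
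\item[Introduction: ] From $d_1, d_2$ (possibly equal) labelled $\phi_1, \phi_2$, make $e$ labelled $\phi_1 \circ \phi_2$, with constraint $d_1 \circ d_2 \rightarrow e$;
\item[Choice: ] From $d$ labelled $\phi_1 \vee \phi_2$, make $e$ labelled by one of $\phi_1, \phi_2$, with constraint $d \rightarrow e$;
\item[Injection: ] From $d$ labelled by one of $\phi_1, \phi_2$, make $e$ labelled $\phi_1 \vee \phi_2$, with constraint $d \rightarrow e$;
\item[Creation: ] Make $e$ with any label and no source. The constraint is $e$ if the label is $\top$, and is vacuous otherwise;
\item[Call: ] If $\phi \leq \psi$ is a premise of $R$, from $d$ labelled $\phi$ make $e$ labelled $\psi$, with constraint $d \rightarrow e$.
\end{description}
A finite script is \emph{successful} if it has a register labelled $\eta$, its \emph{output}, which is a propositional consequence of the input and the constraints.
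\end{defin}

\begin{lemma}\label{lem:script}
For every sound rule $R$ there are a number $L(R)$ and a strategy which builds a successful script with at most $L(R)$ registers, however an opponent picks the disjuncts in Choice steps. All labels used are subterms of terms of $R$.
\end{lemma}
\begin{proof}
Allow only such subterms as labels, and proceed in rounds. In each round, perform all of the finitely many steps whose sources existed when the round began, leaving the outcome of each Choice to the opponent.

Consider any infinite play. Let $S$ be the set of truth assignments to the registers which satisfy all constraints. It is nonempty, as it contains the assignment making every register true. For a register $e$, let $Z_e \subseteq S$ be the set of assignments making $e$ true. For an allowed label $\phi$, let
\[
[\phi] = \{X : X \subseteq Z_e \mbox{ for some register $e$ labelled } \phi\}.
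\]
By Creation, this is a trump, and $[\top] = \parts(S)$ if $\top$ is allowed. By Elimination and Introduction, $[\,\cdot\,]$ commutes with $\wedge$ and $\otimes$. By Choice and Injection, it commutes with $\vee$. So $[\phi]$ is the denotation of $\phi$ when each variable $x$ denotes $[x]$.

The Calls ensure that the premises of $R$ hold in this model. Hence so does the conclusion $\xi \leq \eta$. If $d$ is the input, then $Z_d \in [\xi]$, and so $Z_d \subseteq Z_e$ for some $e$ labelled $\eta$. By propositional compactness, finitely many constraints imply $d \rightarrow e$.

Thus every play reaches a successful script after finitely many steps, and we stop it there. The tree of plays is finitely branching, so K\"onig's Lemma provides the bound $L(R)$.
\end{proof}

\subsection{Runs and Threads}\label{subsect:threads}
Next we combine the scripts of the rules used in a derivation. From now on every label comes with a \emph{selection}, which marks one disjunct of each occurrence of $\vee$.

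\begin{defin}[Run]
Given a derivation of $\xi \leq \eta$ from sound rules and a register labelled $\xi$, we define a \emph{run} with that input by recursion on the derivation. If the last inference is an instance of $R$, we follow the strategy for $R$ and apply the substitution to all labels, with two provisions.
\begin{enumerate}
\item Subterms taken from a source keep their selections. An Injection marks the disjunct which comes from its source, and any other new occurrences of $\vee$ are marked arbitrarily. A Choice takes the marked disjunct.
\item A Call with source $d$ is replaced by a run, with input $d$, of the derivation of the corresponding premise. This \emph{subrun} is followed by a \emph{Copy} step, which duplicates its output $e'$ as a new register $e$, with constraint $e' \rightarrow e$. The register $e$ serves as the result of the Call.
\end{enumerate}
The registers which correspond to those of the script for $R$ are the \emph{principal registers} of the run.
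\end{defin}
There are at most $L(R)$ principal registers. By induction, the constraints of a run, including those of its subruns, imply that the output is true if the input is. The steps of a run use no register from outside the run, except for its input.

The \emph{reduced label} of a register is obtained by replacing each disjunction $\vee$ with its marked disjunct. Choice, Injection and Copy leave the reduced label unchanged. Thus every step of a run makes a \emph{copy} of the reduced label of each of its sources. In an Introduction, the two copies are the arguments of the new label. In an Elimination, we regard the two new labels, joined by $\circ$, as the copy.

Now fix a derivation of $\lambda_n \leq \rho_n$ from sound rules for trump terms, and a run of it, which we call the \emph{main run}. A \emph{node} is an occurrence of a subterm in the reduced label of a register, and we identify each register with its root node. A \emph{leaf} is an occurrence of a variable. Unless it belongs to the main input or to a register made by Creation, a leaf was copied from a unique leaf of an earlier register, its \emph{parent}.

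\begin{defin}[Threads]
The \emph{thread} of $v \in K$ consists of the leaf of the main output which corresponds to $v$, together with all its ancestors. For $A \in \A$ and $B \in \B$, define two valuations of all leaves:
\begin{itemize}
\item $\omega_A$ makes a leaf true iff its variable is $x_{i,A_i}$ for some $i$;
\item $\omega_B$ makes a leaf false iff it lies on the thread of some conflict of the form $(i,a,j,B^j)$.
\end{itemize}
These extend to all nodes by Boolean evaluation. For a node $o$, let $M_o$ be the set of conflicts whose threads have a leaf within $o$, and let
\[
\alpha_o = \{A \in \A : \omega_A(o) = 1\}, \qquad \beta_o = \{B \in \B : \omega_B(o) = 0\}.
\]
\end{defin}
A thread has at most one leaf in each register. So if $o$ has arguments $o_1$ and $o_2$, then $M_o$ is the disjoint union of $M_{o_1}$ and $M_{o_2}$. Furthermore,
\begin{equation}\label{eq:args}
\alpha_o = \alpha_{o_1} \cap \alpha_{o_2} \mbox{ if } o = o_1 \wedge o_2, \qquad
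\beta_o = \beta_{o_1} \cap \beta_{o_2} \mbox{ if } o = o_1 \otimes o_2.
\end{equation}

\begin{lemma}\label{lem:threads}
Every $\omega_A$ and every $\omega_B$ satisfies all constraints. Every thread reaches the main input, and $(M_o,\alpha_o,\beta_o)$ is a block for every node $o$.
\end{lemma}
\begin{proof}
Suppose that the new registers of a step are evaluated according to a valuation of their leaves. Then the constraint of the step holds provided that
\begin{quote}
$(\dagger)$ the value given to each source is at most the value of its copy.
\end{quote}
Under both $\omega_A$ and $\omega_B$, each leaf has at least the value of its parent. This proves the first claim. Note also that the main input is true under every $\omega_A$, and that the main output is false under every $\omega_B$.

Let $(A,B)$ be critical for $v$. All leaves on the thread of $(i,a,j,b)$ carry the variable $x_{i,a}$. Hence a leaf which is true under $\omega_A$ and false under $\omega_B$ lies on the thread of a conflict of $(A,B)$. That is,
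\begin{equation}\label{eq:off}
\omega_A \leq \omega_B \mbox{ on all leaves outside the thread of } v.
\end{equation}
If this thread missed the main input, the input would be true under $\omega_B$, and then so would the output. Since every conflict has a critical pair, every thread reaches the main input.

Locality is immediate from the definition of $\omega_B$. For exactness, suppose first that $v \notin M_o$. Then $\omega_A(o) \leq \omega_B(o)$ by (\ref{eq:off}), so we cannot have both $A \in \alpha_o$ and $B \in \beta_o$.

Now let $v \in M_o$, and suppose for a contradiction that $\omega_A(o) \leq \omega_B(o)$. Let $e$ be the register containing $o$. The thread of $v$ has no leaf in $e$ outside $o$, so (\ref{eq:off}) gives $\omega_A(e) \leq \omega_B(e)$.

Call a register \emph{late} if it is made by a step performed when $e$ already exists, and \emph{early} otherwise. Give early registers their values under $\omega_A$, and late registers their values under $\omega_B$. The constraints of the steps which make early registers hold. For any other step, we verify $(\dagger)$ at each source $d$:
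\begin{enumerate}
\item If $d$ is late or $d = e$, its value is at most $\omega_B(d)$, and hence at most the value of its copy.
\item If $d$ is early and $d \neq e$, then no leaf of the copy lies on the thread of $v$. Indeed, that thread passes through $e$, so any of its leaves in a late register has its parent in a late register or in $e$. By (\ref{eq:off}), the value of the copy under $\omega_B$ is at least its value under $\omega_A$, which is $\omega_A(d)$.
\end{enumerate}
So all constraints hold. The main input is early, and hence true. The main output is late or equal to $e$, so its value is at most its value under $\omega_B$, which is false. This contradicts the fact that the constraints and the input imply the output.
\end{proof}

In particular, no thread passes through a register made by Creation. Consequently, a thread which passes through a register made during a subrun also passes through the input of that subrun.

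\subsection{The Lower Bound}
\begin{propo}\label{propo:bound}
Every derivation of $\lambda_n \leq \rho_n$ from sound rules for trump terms uses a rule $R$ with $L(R) \geq n$. If $\vee$ does not occur in the derivation, then it uses a rule with at least $\log_2 n$ variables.
\end{propo}
\begin{proof}
Call a node $o$ \emph{full} if $M_o = K$. By exactness, a full node has $\alpha_o \supseteq \A^c$ and $\beta_o \supseteq \B^c$. The full nodes of a register form a chain, and none of them is a leaf, since the threads do not all carry the same variable. Call a register \emph{split} if it is full and its smallest full node has the connective $\otimes$.

The main output is split. The main input is not, since the root of $\lambda_n$ is a conjunction with threads in both arguments. Among the main run and its iterated subruns, choose an innermost one whose output is split and whose input is not. Let $R$ be its rule. Its input is full, because every thread passes through its output. We will prove that
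\begin{quote}
for each $j$, this run has a principal register $d_j$ with $M_{d_j} = K^j$.
\end{quote}
For the rest of the proof, steps and sources are those of the script for $R$, so that a Call counts as a single step.

\medskip\noindent\emph{The first split register.} Let $e$ be the earliest principal register which is split. It is neither the input nor made by Creation. It is not made by a Call, since the corresponding subrun would have a split output and an input which is not split. If all threads in $e$ lay within a node copied from a node of one source, they would occupy the corresponding positions in that source, which would then be split.

Hence $e$ is made by an Introduction with threads in both arguments. Its root is therefore its smallest full node, and has the connective $\otimes$. By (\ref{eq:args}) and Lemma \ref{lem:lines}, its arguments $o_1, o_2$ partition $K$ into two nonempty unions of columns $M_{o_1}, M_{o_2}$.

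\medskip\noindent\emph{Ports.} The \emph{ports} of a principal register made by an Introduction are its two arguments. Any other principal register made from a source is its own only port. Each port $o$ comes from one source $d$, and $M_o \subseteq M_d$.

We claim that if $d$ is full but not split, then $M_o$ is a union of rows. We may assume that $M_o \neq \emptyset$, and by Lemma \ref{lem:lines} it suffices to show that $\alpha_o \supseteq \A^c$.
\begin{enumerate}
\item For an Introduction, Choice or Injection, we have $\alpha_o = \alpha_d \supseteq \A^c$.
\item For a Call or an Elimination of $\wedge$, the constraints imply $d \rightarrow o$. As every $\omega_A$ satisfies them, $\alpha_o \supseteq \alpha_d \supseteq \A^c$.
\item For an Elimination of $\otimes$, one argument $o'$ of $d$ is full and the other contains no thread, because $d$ is not split. Since $M_o \neq \emptyset$, the port $o$ is the copy of $o'$, and $\alpha_o = \alpha_{o'} \supseteq \A^c$.
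\end{enumerate}

\medskip\noindent\emph{Following a column backwards.} Fix $j$, and call $o$ a \emph{$j$-node} if $K^j \subseteq M_o \neq K$. Suppose that a port $o$ of $e$, or of an earlier principal register, is a $j$-node. Then its source $d$ is a $j$-node too. For otherwise $d$ would be full, and it is not split, being earlier than $e$. So $M_o$ would be a union of rows including a column, and hence all of $K$.

One of the ports of $e$ is a $j$-node, so some principal register earlier than $e$ is a $j$-node. Let $d_j$ be the earliest. It is not the input, which is full, and it is not made by Creation. None of its ports is a $j$-node, as otherwise a source would be one. Hence $d_j$ is made by an Introduction, and both of its arguments $o'_1, o'_2$ contain threads from $K^j$.

By Lemma \ref{lem:lines}, $\beta_{d_j} \supseteq \B^c$ and $M_{d_j}$ is a union of columns. If the connective of $d_j$ were $\otimes$, then by (\ref{eq:args}) and the same lemma $M_{o'_1}$ and $M_{o'_2}$ would be disjoint unions of columns, although both meet $K^j$. So the connective is $\wedge$, and $\alpha_{o'_1} \supseteq \alpha_{d_j}$.

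By exactness, $\alpha_{o'_1}$ therefore contains $A$ whenever $(A,B)$ is critical for a member of $M_{d_j}$. Moreover $\emptyset \neq M_{o'_1} \subsetneq M_{d_j} \neq K$. By Lemma \ref{lem:single}, $M_{d_j}$ consists of a single column. Thus $M_{d_j} = K^j$.

\medskip\noindent\emph{Counting.} The registers $d_1, \ldots, d_n$ are distinct, so $L(R) \geq n$.

Suppose finally that $\vee$ does not occur in the derivation, so that labels are already reduced. Let $\psi_1, \ldots, \psi_k$ be the terms substituted for the variables of $R$. The value of a term under $\omega_A$ does not depend on where it occurs. Hence the values of $\psi_1, \ldots, \psi_k$ under $\omega_A$ determine those of all principal registers.

Fix $B \in \B^c$. By Lemma \ref{lem:critical}, for each $l$ there is a matrix $A^{(l)}$ such that $(A^{(l)},B)$ is critical for a member of $K^l$. By exactness, $B \in \beta_{d_j}$ for all $j$, and then $A^{(l)} \in \alpha_{d_j}$ if and only if $l = j$. So the $n$ matrices $A^{(l)}$ give pairwise different tuples of truth values to $\psi_1, \ldots, \psi_k$, and $n \leq 2^k$.
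\end{proof}

\noindent\emph{Proof of Theorem \ref{theo:main}:}\par\noindent
The inclusions are valid by Proposition \ref{propo:valid}. Suppose that a calculus derives all the inclusions $\lambda_n \leq \rho_n$, or all the inclusions $\langle \lambda_n \rangle \top \leq \langle \rho_n \rangle \top$. Apply $\flat$, and add the sound rule which infers $x \leq y$ from $x \wedge \top \leq y \wedge \top$. By Proposition \ref{propo:flat}, we obtain a calculus for trump terms which derives every $\lambda_n \leq \rho_n$.

If the original calculus is finite, then $L(R)$ is bounded on the new one. In the second case of the theorem, the new derivations avoid $\vee$ and the new rules have boundedly many variables. Either way, Proposition \ref{propo:bound} is contradicted for large $n$.\hfill$\Box$

\subsection{Quantifiers and Linear Inferences}
In Dynamic Dependence Logic \cite{galliani}, states are assignments from an infinite set $\var$ of individual variables into a first-order model $\mathfrak M$, and quantifiers are particular transitions. The constant $\forall v$ allows $X \rightarrow Y$ if $Y$ contains every $v$-variant of each member of $X$, and $\exists v$ allows it if $Y$ contains some $v$-variant of each member of $X$.

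Consider terms built by $\otimes$, $\cap$ and concatenation from these constants and from transition variables. The latter range over all transition systems on the set of assignments, and an identity is valid if it holds over every $\mathfrak M$.

\begin{coro}\label{coro:ddl}
The valid identities between such terms do not all follow, in equational logic, from any set of valid identities with a bounded number of transition variables.
\end{coro}
\begin{proof}
Extend $\flat$ by sending both quantifiers to $\top$. We first check that it preserves the validity of an identity. Take trumps over a set $S$ for its variables. We may assume that $|S| \geq 2$, since adding states does not change which of the old sets satisfy a trump term. Let $\mathfrak M$ have domain $S$, pick $w \in \var$ not quantified in the identity, and write $X(w) = \{s(w) : s \in X\}$. Interpret each transition variable $t$ as the test for ``$X(w)$ belongs to the trump of $t$''. A simultaneous induction on $\tau$ shows that
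\begin{itemize}
\item if $\tau$ allows $X \rightarrow Y$, then $X(w) \in \|\tau^\flat\|$ and $X(w) \subseteq Y(w)$;
\item if $X(w) \in \|\tau^\flat\|$, then $\tau$ allows $X \rightarrow \{s : s(w) \in X(w)\}$.
\end{itemize}
Here the quantifiers leave $w$ untouched, and for $\otimes$ we split $X$ according to the value of $w$. Thus $\|\tau\|$ determines $\|\tau^\flat\|$, as required.

The identities $\lambda_n = \lambda_n \cap \rho_n$ are valid. Under $\flat$, equational derivations of them would yield derivations of $\lambda_n \leq \rho_n$ from the images of the axioms, reflexivity, transitivity, monotonicity and $x \wedge y \leq y$. These derivations avoid $\vee$, so Proposition \ref{propo:bound} applies.
\end{proof}

\begin{coro}\label{coro:linear}
No finite set of linear inferences generates all linear inferences by rewriting, under arbitrary substitutions and in arbitrary contexts, modulo associativity and commutativity.
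\end{coro}
\begin{proof}
Take a new variable $y_v$ for each conflict $v$. Obtain $\rho'_n$ from $\rho_n$ by writing $y_v$ at the occurrence corresponding to $v$. Obtain $\lambda'_n$ from $\lambda_n$ by replacing $x_{i,a}$ with the conjunction of all $y_v$ such that $v$ begins with $(i,a)$. Since every pair $(A,B)$ has a conflict, $\lambda'_n \rightarrow \rho'_n$ is a linear inference.

By Proposition \ref{propo:linear}, linear inferences are valid inclusions between trump terms when disjunction is written as $\otimes$. So a finite generating set would give a finite calculus deriving every $\lambda'_n \leq \rho'_n$. Substituting $x_{i,a}$ back for each $y_{(i,a,j,b)}$ and adding the axiom $x \leq x \wedge x$, we would derive every $\lambda_n \leq \rho_n$. This contradicts Proposition \ref{propo:bound}.
\end{proof}

\section{Transition Logic with Iteration}
\subsection{Finite Countermodels}
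We now turn to Theorem \ref{theo:star}, beginning with the upper bounds.

\begin{propo}\label{propo:fmp}
Every invalid inclusion fails in a finite model. If its left-hand side does not contain $*$, the size of this model can be bounded computably.
\end{propo}
\begin{proof}
We treat terms; formulas are handled in the same way. Suppose that in some model $\tau$ allows $X \rightarrow Y$ and $\sigma$ does not. All semantic clauses are positive and existential. So the former fact has a verification consisting of finitely many sets, related by unions, inclusions and the interpretations of atomic symbols. If $\tau$ does not contain $*$, their number is linear in its length.

Let $\mathcal F$ be the finite field of sets generated by these sets, $X$ and $Y$. Take the atoms of $\mathcal F$ as new states, identify sets of atoms with members of $\mathcal F$, and restrict the interpretations of the atomic symbols to $\mathcal F$. The result is a transition model in which the verification for $\tau$ still applies. A verification for $\sigma$ in it would also be one in the original model, so there is none.
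\end{proof}
Hence validity is $\Pi^0_1$ in general, and decidable without iteration. In particular, Transition Logic proper does have a recursive axiomatization, though not a finite one.

\subsection{Tensor and Two-Tape Automata}
For the lower bound, we use a set of two states as a pair of reading heads, which the tensor moves simultaneously. We need the valid inclusion
\begin{equation}\label{eq:exchange}
(\tau;\tau') \otimes (\sigma;\sigma') \leq (\tau \otimes \sigma);(\tau' \otimes \sigma'),
\end{equation}
which is verified by taking the union of the two intermediate sets.

We abbreviate $(\tau_1^*; \cdots ; \tau_k^*)^*$ as $\{\tau_1, \ldots, \tau_k\}^*$. This term allows $X \rightarrow Y$ exactly when a finite chain of transitions, each allowed by some $\tau_i$, leads from $X$ to a subset of $Y$.

\begin{defin}[Simple Terms]
A term $\mu$ is \emph{simple} if it is built from atomic transitions by concatenation and iteration. We write $\mathcal L(\mu)$ for its language as a regular expression.
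\end{defin}
A simple term allows a transition if and only if some word of its language does, where the empty word denotes inclusion. Every regular language without the empty word is, effectively, a finite union of languages of simple terms. To see this, distribute concatenation over union in a regular expression, rewrite stars of unions by the abbreviation above, and cancel occurrences of the empty word.

\begin{propo}\label{propo:pcp}
Validity of inclusions, and of identities, between terms built from atomic transitions by $\otimes$, concatenation and iteration is $\Pi^0_1$-hard.
\end{propo}
\begin{proof}
We use the Modified Post Correspondence Problem, which is $\Sigma^0_1$-complete \cite{hu}. An instance consists of disjoint finite alphabets $\Gamma$ and $\Delta$, a letter $a_0 \in \Gamma$, and nonerasing homomorphisms $g_1, g_2 : \Gamma^* \rightarrow \Delta^*$. A solution is a word $w \in a_0\Gamma^*$ with $g_1(w) = g_2(w)$.

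Take the letters, and four new symbols $\#, \$, \#', \$'$, as atomic transitions. For $k \in \{1,2\}$, let $F_k$ be the set of pairs $(w\$, z\$')$, with $w \in \Gamma^*$ and $z \in \Delta^*$, such that
\begin{itemize}
\item $w$ is empty and $z$ is not, or
\item $w$ begins with a letter $a$, and $z$ does not begin with $g_k(a)$.
\end{itemize}
By considering the longest prefix $w_1$ of $w$ whose image is a prefix of $z$, we see that $z \neq g_k(w)$ if and only if there are factorizations
\begin{equation}\label{eq:fail}
w = w_1 w_2, \qquad z = g_k(w_1) z_2, \qquad (w_2\$, z_2\$') \in F_k.
\end{equation}
The set $F_k$ is a finite union of products of regular languages without the empty word. So we can compute a finite set $P_k$ of pairs of simple terms such that $F_k = \bigcup_{(\mu,\nu) \in P_k} \mathcal L(\mu) \times \mathcal L(\nu)$. Put
\begin{eqnarray*}
\sigma &=& (\#; a_0; \Gamma^*; \$) \otimes (\#'; \Delta^*; \$'),\\
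\pi_{k,\mu,\nu} &=& (\# \otimes \#');\ \{a \otimes g_k(a) : a \in \Gamma\}^*;\ (\mu \otimes \nu),\\
\pi &=& \{\pi_{k,\mu,\nu} : k \in \{1,2\},\ (\mu,\nu) \in P_k\}^*.
\end{eqnarray*}
We claim that $\sigma \leq \pi$ is valid if and only if the instance has no solution.

Suppose that there is no solution, and that $\sigma$ allows $X \rightarrow Y$ in some model. Then so does $(\# w \$) \otimes (\#' z \$')$, for some $w \in a_0\Gamma^*$ and $z \in \Delta^*$. We have $z \neq g_k(w)$ for some $k$. Factorize as in (\ref{eq:fail}) and apply (\ref{eq:exchange}) repeatedly. This shows that some $\pi_{k,\mu,\nu}$, and hence $\pi$, allows $X \rightarrow Y$.

Conversely, let $w$ be a solution and $z = g_1(w) = g_2(w)$. Take as states the vertices of two disjoint directed paths, whose edges spell $\# w \$$ and $\#' z \$'$. Let $t$ allow $X \rightarrow Y$ if $X = \emptyset$, or if $X = \{s\}$ and an edge labelled $t$ leads from $s$ into $Y$. These are transition systems. If $X_0$ consists of the two initial vertices and $Y_0$ of the two final ones, then $\sigma$ allows $X_0 \rightarrow Y_0$.

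Every tensor in $\pi$ has the form $\mu' \otimes \nu'$, where $\mu'$ and $\nu'$ are simple terms over the disjoint alphabets $\Gamma \cup \{\#,\$\}$ and $\Delta \cup \{\#',\$'\}$ respectively, and neither language contains the empty word. Suppose that it allows $X \rightarrow Y$, where $X$ contains a vertex $s$ of the first path and a vertex $s'$ of the second. The splitting of $X$ must give $s$ to $\mu'$ and $s'$ to $\nu'$. Hence $Y$ contains vertices reached from $s$ and $s'$ along words of $\mathcal L(\mu')$ and $\mathcal L(\nu')$.

Now if $\pi$ allowed $X_0 \rightarrow Y_0$, then some $\pi_{k,\mu,\nu}$ would allow a transition from $X_0$, since $X_0 \not\subseteq Y_0$. Following the two vertices through this transition, we would read both paths up to their end markers and obtain factorizations as in (\ref{eq:fail}). This contradicts $z = g_k(w)$, and proves the claim.

Finally, $\|\pi\|$ is transitive and contains the inclusion relation, because $\pi$ is an iteration. So $\sigma \leq \pi$ is equivalent to the identity $\sigma^*;\pi = \pi$.
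\end{proof}

Propositions \ref{propo:fmp} and \ref{propo:pcp} together prove Theorem \ref{theo:star}. The lower bound holds for formulas as well: consider $\langle \sigma \rangle p \leq \langle \pi \rangle p$, with $\|p\| = \parts(Y_0)$ in the countermodel.

\section{Further Work}
We have shown that the correspondence of \cite{galliani} brings with it neither the finite axiomatizability of game algebra nor the decidability of game logic with iteration. Two questions about Theorem \ref{theo:main} remain open here.

The first is whether the bound on the number of variables survives in the presence of $\vee$ or $\cup$. Our counting argument does not apply, because two occurrences of the same term may carry different selections. The second concerns Dynamic Dependence Logic: Corollary \ref{coro:ddl} allows the quantifiers as constants, but not equalities or dependence atoms. It would be interesting to know whether these, or finitely many other natural operations on transitions, make a finite set of schemata sufficient for the inclusions $\lambda_n \leq \rho_n$.

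\begin{thebibliography}{99}
\bibitem{almeida} R.~N. Almeida and S.~B. Knudstorp. Medvedev logic is undecidable. arXiv:2609.13359, 2026.
\bibitem{vanbenthem} J. van Benthem. Logic games are complete for game logics. \emph{Studia Logica} 75, 2003.
\bibitem{blass} A. Blass. A game semantics for linear logic. \emph{Annals of Pure and Applied Logic} 56, 1992.
\bibitem{buss} S.~R. Buss. The undecidability of $k$-provability. \emph{Annals of Pure and Applied Logic} 53, 1991.
\bibitem{dasrice} A. Das and A. Rice. Enumerating independent linear inferences. \emph{Logical Methods in Computer Science} 19(2), 2023.
\bibitem{dasstr} A. Das and L. Stra{\ss}burger. On linear rewriting systems for Boolean logic and some applications to proof theory. \emph{Logical Methods in Computer Science} 12(4), 2016.
\bibitem{engstrom} F. Engstr\"om and O. Lorimer-Olsson. The propositional logic of team properties. arXiv:2303.14022.
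\bibitem{fischer} P.~C. Fischer and A.~L. Rosenberg. Multitape one-way nonwriting automata. \emph{Journal of Computer and System Sciences} 2, 1968.
\bibitem{galliani} P. Galliani. Transition semantics: the dynamics of dependence logic. arXiv:1203.0871, 2012.
\bibitem{goranko} V. Goranko. The basic algebra of game equivalences. \emph{Studia Logica} 75, 2003.
\bibitem{hh} R. Hirsch and I. Hodkinson. \emph{Relation Algebras by Games}. North-Holland, 2002.
\bibitem{hu} J.~E. Hopcroft and J.~D. Ullman. \emph{Introduction to Automata Theory, Languages, and Computation}, Section 8.5. Addison-Wesley, 1979.
\bibitem{japaridze} G. Japaridze. Introduction to cirquent calculus and abstract resource semantics. \emph{Journal of Logic and Computation} 16, 2006.
\bibitem{kw} M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. \emph{SIAM Journal on Discrete Mathematics} 3, 1990.
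\bibitem{knudstorp} S.~B. Knudstorp. Diamonds and dominoes: impossibility results for associative modal logics. arXiv:2506.16366, 2025.
\bibitem{mss} L.~L. Maksimova, D.~P. Skvortsov and V.~B. Shehtman. The impossibility of a finite axiomatization of Medvedev's logic of finitary problems. \emph{Soviet Mathematics Doklady} 20, 1979.
\bibitem{mann} A.~L. Mann. Independence-friendly cylindric set algebras. \emph{Logic Journal of the IGPL} 17, 2009.
\bibitem{parikh} R. Parikh. The logic of games and its applications. \emph{Annals of Discrete Mathematics} 24, 1985.
\bibitem{paulyparikh} M. Pauly and R. Parikh. Game logic: an overview. \emph{Studia Logica} 75, 2003.
\bibitem{pawlowski} P. Pawlowski. Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed? arXiv:2609.11576, 2026.
\bibitem{tseitin} G.~S. Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.
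\bibitem{vaananen} J. V\"a\"an\"anen. \emph{Dependence Logic}. Cambridge University Press, 2007.
\bibitem{venema} Y. Venema. Representation of game algebras. \emph{Studia Logica} 75, 2003.
\bibitem{yang} F. Yang and J. V\"a\"an\"anen. Propositional logics of dependence. \emph{Annals of Pure and Applied Logic} 167, 2016.
\end{thebibliography}

\end{document}
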